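\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Om}{\mathbf{\Omega}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of asymptotic independence for rank-based maxsum tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the joint null distribution of the Wilcoxon-score sum and max statistics in high-dimensional regression. The maxsum tests of \citet{ZY} rest on the asymptotic independence of these statistics, and we give a short, self-contained proof of it. A one-dimensional quantile coupling makes both statistics Gaussian functionals. One Gaussian interpolation then yields the independence and the Gumbel limit together. The argument covers the marginal and the precision-adjusted maximum, and it allows $\log p=o(n^{1/3})$ in place of $\log p=o(n^{1/5})$. It also corrects the original statement. Independence holds under the original conditions, but the sum statistic has a standard normal limit if and only if $\tr(\Sig^4)=o\{\tr^2(\Sig^2)\}$, which those conditions do not imply.

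{\it Keywords}: Asymptotic independence; Gaussian interpolation; Maxsum test; Quantile coupling; Wilcoxon scores.
\end{abstract}

\section{Introduction}

In a regression with many covariates, the first question is often whether any of them affects the response. Sum-type tests detect many small effects \citep{ZC}, while max-type tests detect a few large ones. Both have rank versions that tolerate heavy-tailed errors: the sum test of \citet{F13} and the two max tests of \citet{XZ}. \citet{ZY} merge them by the Cauchy rule of \citet{LX}. Their two theorems assert that, under the null hypothesis, the sum statistic and either max statistic have independent normal and Gumbel limits.

The usual route to such results is inclusion--exclusion. For every $k$, one estimates the probability that $k$ given coordinates are extreme, and shows that this event hardly affects the sum. \citet{FJLL} follow this route for dependent Gaussian vectors, under restrictions on the extreme eigenvalues. \citet{CLF} treat a quadratic form and the maximum of independent variables. \citet{Shi} has recently distilled the method into a general criterion, whose hypotheses must still be checked for every $k$. \citet{ZY} first pass to a Gaussian vector, by reference to a joint approximation argument of \citet{LFZW}. They then invoke the independence theorem of \citet{FJLL} for one maximum, and use a conditional central limit theorem and factorial moments for the other.

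This paper replaces that chain by two lemmas. First, both statistics are, up to negligible terms, functions of one vector with i.i.d.\ coordinates. Coupling each coordinate with a normal variable therefore gives the joint Gaussian approximation, with no multivariate central limit theorem. Second, we move the coordinates inside the maximum towards independent noise while keeping the sum fixed. The derivative along this path has two terms, which are bounded by a univariate and a bivariate normal density. No inclusion--exclusion or extreme value theorem is needed, and only textbook results are quoted.

The tools are classical. The scalar coupling inequality goes back to \citet{KMT} and is surveyed by \citet{MZ}. It rests on Cram\'er's tail estimate \citep[Chapter VIII]{Pet}, and we include short proofs of both. \citet{CLF} also write their statistics in terms of sums of the independent components. The interpolation is that of \citet{Sle} and \citet{Ber}, and its second term is Berman's comparison sum. The Gumbel limit it recovers is Lemma 6 of \citet{CLX}. Gaussian integration by parts has been used to prove asymptotic independence in other settings, for example by \citet{NNP}. Our contribution is to apply the coupling to both statistics at once, and to carry the characteristic function of the sum through Berman's argument.

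Section~\ref{sec:main} defines the tests and states the theorems. Section~\ref{sec:ex} shows by example that the normal limit needs the trace condition, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{Rank-based Maxsum Tests}\label{sec:main}

Consider i.i.d.\ observations from the model
\[
Y_i=\bm X_i^\top\bm\beta+\varepsilon_i,\qquad i=1,\ldots,n,
\]
with $\varepsilon_i$ independent of $\bm X_i\in\R^p$. The covariates have mean zero and a positive definite covariance matrix $\Sig=(\sigma_{kl})$ with unit diagonal. Write $\Om=\Sig^{-1}=(\omega_{kl})$. The null hypothesis is $H_0:\bm\beta=\bm 0$, and all limits are taken as $n\to\infty$ and $p=p_n\to\infty$.

Let $R_i$ be the rank of $Y_i$, and let $e_i=\sqrt{12}\{R_i/(n+1)-1/2\}$ be its Wilcoxon score. The sum statistic is
\begin{equation}\label{eq:trs}
T_{RS}=\frac{1}{(n-1)\hat\tau}\sum_{i\ne k}e_ie_k\bm X_i^\top\bm X_k,
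\end{equation}
where $\tau^2=2\tr(\Sig^2)$ is estimated by $\hat\tau^2$, the average of
\begin{equation}\label{eq:kernel}
(\bm X_{i_1}-\bm X_{i_2})^\top(\bm X_{i_3}-\bm X_{i_4})\,(\bm X_{i_3}-\bm X_{i_2})^\top(\bm X_{i_1}-\bm X_{i_4})
\end{equation}
over ordered quadruples of distinct indices. This is the normalization used in the proofs of \citet{ZY}. Their displayed definition sums over $i<k$, which halves the statistic; for that version, replace $x$ by $2x$ in $H_p(x)$ and $\Phi(x)$ below.

Put $c_n=\{(n+1)/(n-1)\}^{1/2}$ and $\bm\xi=c_nn^{-1/2}\sum_ie_i\bm X_i$. Because $\sum_ie_i=0$, the two max statistics can be written as
\[
T_{RM1}=\max_{j\le p}\frac{\xi_j^2}{\hat\sigma_{jj}},\qquad
T_{RM2}=\max_{j\le p}\frac{(\hat\Om^\top\bm\xi)_j^2}{\hat\omega_{jj}},
\]
where $\hat\sigma_{jj}=n^{-1}\sum_i(X_{ij}-\bar X_j)^2$ and $\hat\Om=(\hat\omega_{kl})$ estimates $\Om$.

We work under the conditions of \citet{ZY}, with constants that do not depend on $n$.
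\begin{itemize}
\item[(C1)] $\bm X_i=\Sig^{1/2}\bm Z_i$, where $\bm Z_i$ has i.i.d.\ entries with $\E\exp(Z_{ij}^2/C_0)\le K$.
\item[(C2)] The $\omega_{ll}$ lie between two positive constants. For some $c_0<1$ and all $k\neq l$, we have $|\sigma_{kl}|\le c_0$ and $|\omega_{kl}|\le c_0(\omega_{kk}\omega_{ll})^{1/2}$. For all $l$, we have $\sum_k\sigma_{kl}^2\le c$ and $\sum_k\omega_{kl}^2\le c$.
\item[(C3)] The errors have a density with bounded derivatives and finite Fisher information.
\end{itemize}

In (C1), the $Z_{ij}$ necessarily have mean zero and variance one. Condition (C3) is used only to exclude ties. \citet{ZY} state that (C2) implies the trace condition
\begin{equation}\label{eq:trace}
\tr(\Sig^4)=o\{\tr^2(\Sig^2)\},
\end{equation}
and they use it for the normal limit. This implication is false, as Section~\ref{sec:ex} shows. We therefore prove independence under (C1)--(C3) alone, and obtain their limit in every case in which it is true.

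Let $\bm G\sim N(\bm 0,\mathbf I_p)$, and let $H_p$ be the distribution function of $S(\bm G)$, where
\[
S(\bm z)=\{\bm z^\top\Sig\bm z-\tr(\Sig)\}/\tau .
\]
Write $\Phi$ for the standard normal distribution function, $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$ and $b_p=2\log p-\log\log p$.

\begin{theorem}\label{th1}
Suppose that (C1)--(C3) and $H_0$ hold, and that $\log p=o(n^{1/3})$. Then for all $x,y\in\R$,
\begin{equation}\label{eq:ind}
P(T_{RS}\le x,\ T_{RM1}-b_p\le y)-H_p(x)F(y)\to0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:lim}
P(T_{RS}\le x,\ T_{RM1}-b_p\le y)\to\Phi(x)F(y)\quad\text{for all }x,y\in\R
\end{equation}
if and only if \eqref{eq:trace} holds.
\end{theorem}

\begin{theorem}\label{th2}
In the setting of Theorem~\ref{th1}, suppose also that $\|\hat\Om-\Om\|_{L_1}$ and $\max_j|\hat\omega_{jj}-\omega_{jj}|$ are $o_p(1/\log p)$, where $\|\cdot\|_{L_1}$ is the largest absolute column sum. Then both conclusions hold with $T_{RM2}$ in place of $T_{RM1}$.
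\end{theorem}

Under \eqref{eq:trace}, for $m=1,2$, the $p$-values $p_{RS}=1-\Phi(T_{RS})$ and $p_{RMm}=1-F(T_{RMm}-b_p)$ thus converge jointly to independent uniform variables. The average of two independent standard Cauchy variables is standard Cauchy, so the maxsum statistic
\[
T_{RCm}=\tfrac12\tan\{(\tfrac12-p_{RS})\pi\}+\tfrac12\tan\{(\tfrac12-p_{RMm})\pi\}
\]
has a standard Cauchy null limit.

\section{An Example}\label{sec:ex}

Take Gaussian covariates and errors, with $\Sig=(1-\rho)\mathbf I_p+\rho\bm 1\bm 1^\top$ and $\rho=p^{-1/2}$. Then $\sum_k\sigma_{kl}^2\le2$ and
\[
\Om=\frac{\mathbf I_p-\gamma\bm 1\bm 1^\top}{1-\rho},\qquad \gamma=\frac{\rho}{1+(p-1)\rho}\le\frac1p,
\]
so (C1)--(C3) hold. One eigenvalue of $\Sig$ is $1+(p-1)\rho\sim\sqrt p$, the others equal $1-\rho$, and $\tau^2=4p-2$. Hence $\tr(\Sig^4)/\tr^2(\Sig^2)\to1/4$, and
\[
S(\bm G)\xrightarrow{d}\tfrac12(N_1^2-1)+\tfrac1{\sqrt2}N_2
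\]
with $N_1,N_2$ independent standard normal. This limit has third moment one, so it is not normal. By \eqref{eq:ind}, the sum and max statistics are asymptotically independent here, but \eqref{eq:lim} fails.

\section{Conclusion}\label{sec:con}

The null theory of both rank-based maxsum tests follows from a scalar coupling and one interpolation identity. The proof separates the independence of the two components, which holds under (C1)--(C3), from the normality of the sum, which also needs \eqref{eq:trace}. The coupling relies on the independent components in (C1). We do not claim that the range $\log p=o(n^{1/3})$ is optimal.

\section{Appendix}

Below, $C$ denotes a positive constant that may change from line to line and does not depend on $n$, and $n$ is taken large. Write $\phi=\Phi'$ and $\bar\Phi=1-\Phi$. For deterministic unit vectors $\bm q_1,\ldots,\bm q_p\in\R^p$, put
\[
M(\bm z)=\max_{j\le p}|\bm q_j^\top\bm z| .
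\]
We have $\E S(\bm G)^2=1$ and, by a union bound, $M(\bm G)=O_p(\sqrt{\log p})$.

We use the following standard facts. The $U_i$ are independent and centered, and $\bm b$ is a unit vector.
\begin{itemize}
\item[(F1)] The Berry--Esseen inequality \citep[Chapter V]{Pet}. If $s^2=\sum\E U_i^2$, then $\sup_v|P(\sum U_i\le sv)-\Phi(v)|\le Cs^{-3}\sum\E|U_i|^3$.
\item[(F2)] The sub-Gaussian and Bernstein bounds \citep[Proposition 2.6.1 and Theorem 2.8.2]{Ver}. If $\E\exp(U_i^2/L)\le L$ for all $i$, then $\E\exp\{(\sum b_iU_i)^2/C\}\le2$. If $\E\exp(|U_i|/L)\le L$ for all $i$, then $P(|\sum b_iU_i|>t)\le2\exp\{-\min(t^2,t/\|\bm b\|_\infty)/C\}$. Here $C$ depends only on $L$.
\item[(F3)] A $U$-statistic of order $m$ with kernel $h$, based on $n$ i.i.d.\ observations, has variance at most $(m/n)\E h^2$ \citep{Hoe}.
\end{itemize}

Under $H_0$ there are almost surely no ties, and the ranks are independent of the covariates. We may therefore relabel the observations so that $R_i=i$, without changing the law of $(\bm Z_1,\ldots,\bm Z_n)$. The weights $a_i=c_ne_i/\sqrt n$ are then deterministic, and
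\[
\sum_ia_i^2=1,\qquad |a_i|\le\sqrt{3/n},\qquad a_{n+1-i}=-a_i .
\]
Thus $\bm\xi=\Sig^{1/2}\bm\eta$, where $\bm\eta=\sum_ia_i\bm Z_i$ has i.i.d.\ coordinates of variance one. These coordinates are uniformly sub-Gaussian by (F2). They are symmetric, because $\bm\eta=\sum_{i\le n/2}a_i(\bm Z_i-\bm Z_{n+1-i})$.

\subsection{Two lemmas}

\begin{lemma}[Coupling]\label{lem1}
Under (C1) and $\log p=o(n^{1/3})$, there is a function $\tilde{\bm\eta}$ of $\bm G$, distributed as $\bm\eta$, such that
\[
S(\tilde{\bm\eta})=S(\bm G)+o_p(1),\qquad M(\tilde{\bm\eta})^2=M(\bm G)^2+o_p(1).
\]
\end{lemma}

\begin{proof}
Since $\eta_1$ is symmetric, the quantile transform gives an odd nondecreasing function $Q$ with $Q(G_1)$ distributed as $\eta_1$. Set $\tilde\eta_l=Q(G_l)$. Let $r=2\sqrt{\log p}$, so that $r^3=o(\sqrt n)$. We first show that
\begin{equation}\label{eq:quant}
|Q(g)-g|\le C(1+|g|)^2/\sqrt n\qquad(|g|\le r).
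\end{equation}

Let $\kappa(x)=\log\E e^{x\eta_1}$ and $dP_x=e^{x\eta_1-\kappa(x)}dP$, for $0\le x\le r+1$. Under $P_x$ the $Z_{i1}$ are independent, and their third absolute moments are bounded because $|a_ix|\le1$. The first three cumulants of $\eta_1$ under $P_x$ are $\kappa'(x),\kappa''(x),\kappa'''(x)$. Hence $|\kappa'''(x)|\le C\sum|a_i|^3\le C/\sqrt n$, and
\[
\kappa(x)=x^2/2+O(x^3/\sqrt n),\qquad\kappa'(x)=x+O(x^2/\sqrt n),\qquad\kappa''(x)=1+O(x/\sqrt n).
\]
By (F1), the distribution function of $\eta_1-x$ under $P_x$ is within $C(1+x)^2/\sqrt n$ of $\Phi$. The function $v\mapsto e^{-xv}\mathbf 1\{v>0\}$ has total variation at most $2$, so
\[
P(\eta_1>x)=e^{\kappa(x)-x^2}\,\E_x\big[e^{-x(\eta_1-x)}\mathbf 1\{\eta_1>x\}\big]
=e^{\kappa(x)-x^2}\Big\{e^{x^2/2}\bar\Phi(x)+O\Big(\frac{(1+x)^2}{\sqrt n}\Big)\Big\}.
\]
As $e^{x^2/2}\bar\Phi(x)\ge1/\{C(1+x)\}$, this gives Cram\'er's estimate
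\begin{equation}\label{eq:cramer}
|\log P(\eta_1>x)-\log\bar\Phi(x)|\le C(1+|x|)^3/\sqrt n\qquad(-1\le x\le r+1),
\end{equation}
where the case $x<0$ comes directly from (F1).

Now let $0\le g\le r$ and $d=B(1+g)^2/\sqrt n$. For fixed $B$ we have $d\le1$ when $n$ is large. On $[g-1,g+1]$ we have $-(\log\bar\Phi)'=\phi/\bar\Phi\ge(1+g)/C$. Moving from $g$ to $g\pm d$ thus changes $\log\bar\Phi$ by at least $B(1+g)^3/(C\sqrt n)$. For a large enough constant $B$ this exceeds the error in \eqref{eq:cramer}, so
\[
P\{Q(G_1)>g+d\}<P(G_1>g)<P\{Q(G_1)>g-d\}.
\]
Monotonicity of $Q$ gives $|Q(g)-g|\le d$, and oddness gives \eqref{eq:quant}.

\emph{The maximum.} Put $\bm\Delta=\tilde{\bm\eta}-\bm G$ and $\Delta_l'=\Delta_l\mathbf 1\{|G_l|\le r\}$. Then $P(\bm\Delta\ne\bm\Delta')\le2pe^{-r^2/2}\to0$. The variables $\sqrt n\Delta'_l$ are independent, symmetric and bounded in absolute value by $C(1+G_l^2)$. By (F2), $P(\sqrt n|\bm q_j^\top\bm\Delta'|>t)\le2e^{-t/C}$ for $t\ge1$. A union bound gives $M(\bm\Delta)=O_p(\log p/\sqrt n)$, and therefore
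\[
|M(\tilde{\bm\eta})^2-M(\bm G)^2|\le M(\bm\Delta)\{2M(\bm G)+M(\bm\Delta)\}=O_p\{(\log p)^{3/2}/\sqrt n\}=o_p(1).
\]

\emph{The sum.} By \eqref{eq:quant}, $\Delta_1\to0$ in probability. Its eighth moment is bounded, so $\E\Delta_1^4\to0$. The pairs $(\tilde\eta_l,G_l)$ are independent, and both entries have mean zero and variance one. Hence the variables
\[
D_{kl}=\tilde\eta_k\tilde\eta_l-G_kG_l=\Delta_k\tilde\eta_l+G_k\Delta_l,\qquad k\le l,
\]
are centered and uncorrelated. It follows that
\[
\E\{S(\tilde{\bm\eta})-S(\bm G)\}^2=\tau^{-2}\Big(\sum_k\sigma_{kk}^2\E D_{kk}^2+4\sum_{k<l}\sigma_{kl}^2\E D_{kl}^2\Big)\le\max_{k\le l}\E D_{kl}^2\le C(\E\Delta_1^4)^{1/2}\to0.\qedhere
\]
\end{proof}

\begin{lemma}[Interpolation]\label{lem2}
Let $r_{jk}=\bm q_j^\top\bm q_k$ and $\delta=\max_j\|\Sig\bm q_j\|/\tau$. Suppose that
\[
\max_{j\ne k}|r_{jk}|\le c_0<1,\qquad\max_j\sum_kr_{jk}^2\le C,\qquad\delta\log p\to0 .
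\]
Then for all fixed $s,y\in\R$,
\[
\E\big[e^{\ii sS(\bm G)}\mathbf 1\{M(\bm G)^2\le b_p+y\}\big]-F(y)\,\E e^{\ii sS(\bm G)}\to0 .
\]
\end{lemma}

\begin{proof}
Put $u=(b_p+y)^{1/2}$, so that $e^{-u^2}=e^{-y}p^{-2}\log p$. For $0<\epsilon\le1$, let $\chi$ be a smooth even function that equals $1$ on $[0,u]$, decreases on $[u,u+\epsilon]$ and vanishes beyond. Then $\int|\chi'|=2$. Let $h(\bm v)=\prod_j\chi(v_j)$ and $f=e^{\ii sS(\bm G)}$. With $\bm G'$ an independent copy of $\bm G$, define
\[
V_j=t\,\bm q_j^\top\bm G+\sqrt{1-t^2}\,G_j',\qquad\psi(t)=\E[f\,h(\bm V)],\qquad0\le t\le1 .
\]
The $V_j$ are standard normal, with correlations $t^2r_{jk}$ for $j\ne k$. The function $\psi$ is continuous, and for $0<t<1$,
\[
\psi'(t)=\sum_j\E\Big[f\,\partial_jh(\bm V)\Big(\bm q_j^\top\bm G-\frac{t\,G_j'}{\sqrt{1-t^2}}\Big)\Big].
\]
Apply Gaussian integration by parts in $\bm G$ and $\bm G'$, using $\nabla f=2\ii sf\,\Sig\bm G/\tau$. The terms containing $\partial_j^2h$ cancel, which leaves
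\begin{equation}\label{eq:key}
\psi'(t)=2\ii s\sum_j\E[f\,L_j\,\partial_jh(\bm V)]+t\sum_{j\ne k}r_{jk}\E[f\,\partial_j\partial_kh(\bm V)],\qquad L_j=\bm q_j^\top\Sig\bm G/\tau .
\end{equation}

For the first sum, note that $(L_j,V_j)$ is centered Gaussian with $\Var(L_j)\le\delta^2$. Hence $\E(|L_j|\mid V_j)\le\delta(1+|V_j|)$. Since $|f|=1$ and $|\partial_jh(\bm V)|\le|\chi'(V_j)|$, the sum has modulus at most
\[
p\,\delta(u+2)\cdot2\phi(u)=O(\delta\log p)=o(1).
\]

For the second sum, note that $|\partial_j\partial_kh(\bm V)|\le|\chi'(V_j)\chi'(V_k)|$. At points $(v,w)$ with $|v|,|w|\ge u$, the density of $(V_j,V_k)$ is at most $C\exp\{-u^2/(1+|r_{jk}|)\}$. By the Cauchy--Schwarz inequality $\sum_{j,k}|r_{jk}|\le Cp^{3/2}$, and at most $Cp$ pairs have $|r_{jk}|>1/4$. Splitting at $1/4$, we see that the sum has modulus at most
\[
C\log p\sum_{j\ne k}|r_{jk}|\,p^{-2/(1+|r_{jk}|)}\le C\log p\,\big\{p^{3/2-8/5}+p^{1-2/(1+c_0)}\big\}=o(1).
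\]

Both bounds are uniform in $t$ and $\epsilon$, so $\psi(1)-\psi(0)=o(1)$ uniformly in $\epsilon$. As $\epsilon\downarrow0$,
\[
\psi(1)\to\E[f\,\mathbf 1\{M(\bm G)\le u\}],\qquad\psi(0)\to\{1-2\bar\Phi(u)\}^p\,\E f .
\]
Finally, $2p\bar\Phi(u)\sim2p\phi(u)/u\to\pi^{-1/2}e^{-y/2}$, so $\{1-2\bar\Phi(u)\}^p\to F(y)$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Let $\bm q_j$ be the $j$th column of $\Sig^{1/2}$, so that $r_{jk}=\sigma_{jk}$ and $\xi_j=\bm q_j^\top\bm\eta$. Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sig$. Then
\[
\|\Sig\bm q_j\|^2=(\Sig^3)_{jj}\le\lambda_1(\Sig^2)_{jj}\le c\tau .
\]
Since $\tau^2\ge2p$, we get $\delta=O(p^{-1/4})$, and both lemmas apply. In particular, $S(\bm\eta)=O_p(1)$ and $M(\bm\eta)^2=\|\bm\xi\|_\infty^2=O_p(\log p)$.

\emph{Removing the estimated scales.} We claim that
\begin{equation}\label{eq:red}
T_{RS}=S(\bm\eta)+o_p(1),\qquad T_{RM1}=M(\bm\eta)^2+o_p(1).
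\end{equation}
By (F2), the $X_{ij}=\bm q_j^\top\bm Z_i$ are uniformly sub-Gaussian. Apply (F2) again to the averages over $i$ of $X_{ij}$ and $X_{ij}^2-1$. A union bound gives $\max_j|\hat\sigma_{jj}-1|=O_p(\sqrt{\log p/n})=o_p(1/\log p)$, which proves the second part of \eqref{eq:red}.

For the first part, rewrite \eqref{eq:trs} as
\[
T_{RS}=\frac n{n+1}\,\frac{\tau}{\hat\tau}\Big\{S(\bm\eta)-\sum_ia_i^2S(\bm Z_i)\Big\}.
\]
The products $Z_{1k}Z_{1l}$, $k\le l$, are uncorrelated, so $\Var(\bm Z_1^\top\mathbf B\bm Z_1)\le C\tr(\mathbf B^2)$ for every symmetric $\mathbf B$. Taking $\mathbf B=\Sig$ shows that the centered variable $\sum a_i^2S(\bm Z_i)$ has variance at most $C\sum a_i^4\le C/n$. Conditioning on $\bm Z_2$, using (F2) and then taking $\mathbf B=\Sig^2$ gives
\[
\E(\bm X_1^\top\bm X_2)^4\le C\,\E(\bm Z_2^\top\Sig^2\bm Z_2)^2\le C\tau^4 .
\]
The products $\bm X_i^\top\bm X_k$, $i<k$, are orthogonal, each with second moment $\tr(\Sig^2)$. The two factors of \eqref{eq:kernel} share exactly the terms $\bm X_{i_1}^\top\bm X_{i_3}$ and $\bm X_{i_2}^\top\bm X_{i_4}$. Thus \eqref{eq:kernel} has mean $\tau^2$ and second moment at most $C\tau^4$. By (F3), $\hat\tau^2/\tau^2\to1$ in probability, and \eqref{eq:red} follows.

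\emph{The joint limit.} As $S(\bm G)$ is tight, it suffices to prove \eqref{eq:ind} along subsequences on which $H_p$ converges weakly to some $H$. We have
\[
|\E e^{\ii sS(\bm G)}|=\prod_j(1+4s^2\lambda_j^2/\tau^2)^{-1/4}\le(1+2s^2)^{-1/4}.
\]
So the characteristic function of $H$ vanishes at infinity, and $H$ is continuous. Lemma~\ref{lem2} with $s=0$ shows that the probability of $\{M(\bm G)^2\le b_p+y\}$ tends to $F(y)$. With general $s$ and L\'evy's continuity theorem, it shows that the law of $S(\bm G)$ given this event tends to $H$. Hence $(S(\bm G),M(\bm G)^2-b_p)$ has the limiting distribution function $H(x)F(y)$. By Lemma~\ref{lem1}, \eqref{eq:red} and Slutsky's lemma, so does $(T_{RS},T_{RM1}-b_p)$. This proves \eqref{eq:ind}.

\emph{Normality.} By \eqref{eq:ind}, statement \eqref{eq:lim} is equivalent to $H_p\to\Phi$. Now $S(\bm G)$ is distributed as $\sum_j\lambda_j(G_j^2-1)/\tau$, and \eqref{eq:trace} is Lyapunov's fourth-moment condition for this sum. So \eqref{eq:trace} is sufficient. Conversely, the eighth moment of $S(\bm G)$ is bounded by (F2), so $H_p\to\Phi$ forces
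\[
\E S(\bm G)^4=3+12\,\tr(\Sig^4)/\tr^2(\Sig^2)\to3,
\]
which is \eqref{eq:trace}. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Now let $\bm q_j$ be the $j$th column of $\Om^{1/2}$ divided by $\omega_{jj}^{1/2}$. Then
\[
r_{jk}=\frac{\omega_{jk}}{(\omega_{jj}\omega_{kk})^{1/2}},\qquad
\bm q_j^\top\bm\eta=\frac{(\Om\bm\xi)_j}{\omega_{jj}^{1/2}},\qquad
\|\Sig\bm q_j\|^2=\frac{\sigma_{jj}}{\omega_{jj}}\le C .
\]
Thus $\delta=O(p^{-1/2})$, and both lemmas apply by (C2). In particular, $M(\bm\eta)=O_p(\sqrt{\log p})$. We saw above that $\|\bm\xi\|_\infty=O_p(\sqrt{\log p})$, so
\[
\|(\hat\Om-\Om)^\top\bm\xi\|_\infty\le\|\hat\Om-\Om\|_{L_1}\|\bm\xi\|_\infty=o_p(1/\sqrt{\log p}).
\]
Together with the assumption on the $\hat\omega_{jj}$, this gives
\[
T_{RM2}=\{1+o_p(1/\log p)\}\{M(\bm\eta)+o_p(1/\sqrt{\log p})\}^2=M(\bm\eta)^2+o_p(1).
\]
So \eqref{eq:red} holds for $T_{RM2}$, and the last two steps of the preceding proof apply unchanged. \hfill$\Box$

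\end{document}
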